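\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CE}{\mathcal{L}_{\operatorname{CE}}^{(\tau)}}

\title{Local minimizers and unequal classes in the orthoplex regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ classes in $d$ dimensions with $d+2\leq n\leq 2d$, every zero-temperature limit of cross-entropy minimizers is known to be a spherical code.
Unless $n=2d$, this leaves a continuum of candidates.
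We show that only subsets of an orthoplex can occur, even as limits of \textit{local} minimizers whose loss is within a constant factor of optimal.
This holds for equal classes without biases, and for classes of arbitrary sizes with trained biases.
For global minimizers, we identify the unique limiting figure, the classes that become antipodal, and the leading term of the loss.
With unequal classes and no biases, we show that the limit can fail to span the feature space.
\end{abstract}

\section{Introduction}

The last layer of a neural classifier receives a feature vector $h\in\R^d$, gives each of $n$ classes a score that is affine in $h$, and turns the scores into probabilities with the softmax function.
Papyan, Han, and Donoho~\cite{PHD} observed that prolonged training imposes a rigid geometry on this layer.
The features of each class merge to a point, these points form a regular simplex, and the weight vectors line up with them.
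This is \textit{neural collapse}, and it is usually studied in the \textit{unconstrained features model}~\cite{MPP}, where the features themselves are decision variables.

A simplex is only available when $n\leq d+1$.
Beyond that range, Lu and Steinerberger~\cite{LS} treated the limit $n\to\infty$, and Jiang et al.~\cite{Jiang} treated finite $n$.
We state the problem of~\cite{Jiang} with room for class sizes and biases.
Suppose class $k\in[n]$ has $m_k\geq1$ examples, and put $N:=\sum_km_k$ and $\pi_k:=m_k/N$.
At temperature $\tau>0$, the weights $W=\{w_k\}$, features $H=\{h_{k,i}\}$, and biases $b\in\R^n$ are to
\[
\begin{aligned}
&\text{minimize}
&&\CE(W,H,b):=\frac1N\sum_{k=1}^n\sum_{i=1}^{m_k}-\log\bigg(\frac{\exp(\ip{w_k}{h_{k,i}}/\tau+b_k)}{\sum_j\exp(\ip{w_j}{h_{k,i}}/\tau+b_j)}\bigg)\\
&\text{subject to}
&&w_k,h_{k,i}\in S^{d-1}.
\end{aligned}
\]
In the \textbf{balanced model}, which is the one in~\cite{Alcala,Jiang}, the $m_k$ are equal and $b$ is frozen at $0$.
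In the \textbf{affine model}, the $m_k$ are arbitrary and $b$ is trained.
Both have global minimizers, since the loss ignores a common shift of the biases and diverges as they spread apart.

Jiang et al.\ showed that in the balanced model, optimal weights accumulate as $\tau\to0$ at \textbf{softmax codes}, which maximize the least distance from a point to the convex hull of the others.
Alcala et al.~\cite{Alcala} determined these codes in the \textbf{orthoplex regime} $d+2\leq n\leq 2d$.
There, they coincide with the \textbf{spherical codes}, which in this regime are the configurations with pairwise nonpositive inner products, and the limiting features equal the weights (Theorems~2 and~5 in~\cite{Alcala}).
For $n<2d$, there is a continuum of noncongruent such codes.
Theorem~12 in~\cite{Alcala} compares them with one another, and at low temperature the winner is a \textit{low-entropy} code, made of a regular simplex and an orthogonal orthoplex.
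However, the weights need not form a softmax code when $\tau>0$, so this comparison does not tell us which codes actually arise as limits.

The closest earlier results on that question concern pair energies with equal weights.
Bondarenko, Hardin, and Saff~\cite{BHS} proved that five-point minimizers of the Riesz $s$-energy on $S^2$ tend to a square pyramid as $s\to\infty$, and they observed numerically that the triangular bipyramid stops being a local minimizer.
Writing
\[
l:=n-d,
\]
Zlatanov~\cite{Zlatanov} showed that the minimum of $\sum_{i\neq j}e^{\ip{x_i}{x_j}/\tau}$ has a limit of at most $4l(l-1)$, whereas the best fixed spherical code gives $4d(l-1)$.
He proved equality for $l\in\{2,d\}$ and conjectured it in general.

This paper sharpens the characterization in~\cite{Alcala}, and extends it to local minimizers and to arbitrary class sizes.
Section~\ref{sec.dual} shows that in both models, local minimizers with loss $O(e^{-1/\tau})$ are self dual up to an exponentially small error.
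Our main result is Theorem~\ref{thm.local} in Section~\ref{sec.local}: \textit{every limit of such local minimizers consists of vertices of an orthoplex.}
This replaces the continuum by at most $\lfloor d-n/2\rfloor+1$ figures, and for $n<2d$ it excludes the low-entropy code.
In Section~\ref{sec.global}, we show that global minimizers select the single figure
\[
X_0:=\{\pm e_1,\ldots,\pm e_l,\,e_{l+1},\ldots,e_d\},
\]
with the $2l$ smallest classes in the antipodal positions.
We also find the leading term of the loss for all class sizes; for equal sizes, the constant agrees with Zlatanov's conjecture.
Section~\ref{sec.nobias} shows that for unequal classes, the selection of $X_0$ depends on the biases being trained.
Section~\ref{sec.discussion} lists what remains open.

\section{Self duality at positive temperature}
\label{sec.dual}

From now on, $d+2\leq n\leq 2d$ and the class sizes are fixed, and $\beta:=1/\tau$.
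Asymptotic notation refers to a sequence along which $\beta\to\infty$.
We suppress the index of the sequence, and we discard finitely many terms whenever convenient.

\begin{definition}
A \textbf{cooling sequence} consists of temperatures $\tau\to0$ and local minimizers $(W,H,b)$ of $\CE$ such that $\CE(W,H,b)=O(e^{-1/\tau})$.
\end{definition}

A spherical code with $H=W$ and $b=0$ has loss at most $ne^{-\beta}$, so global minimizers form cooling sequences.
By Theorem~\ref{thm.global} below, the bound in the definition says precisely that the loss is within a constant factor of optimal.
The goal of this section is the following.

\begin{theorem}
\label{thm.dual}
Along a cooling sequence, the features of each class $k$ equal a common vector $h_k$.
\begin{itemize}
\item[(a)] In the balanced model, $\|h_k-w_k\|=O(e^{-\beta/3})$.
\item[(b)] In the affine model, $h_k=w_k$ and $b_j-b_k=\frac12\log(\pi_j/\pi_k)+O(e^{-\beta})$.
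\end{itemize}
\end{theorem}

We need two known facts.

\begin{proposition}[Theorem~1 in~\cite{Rankin} and Lemma~9 in~\cite{Alcala}]
\label{prop.known}
Among any $n\geq d+2$ points of $S^{d-1}$, some two have nonnegative inner product.
In a spherical code in the orthoplex regime, every point is orthogonal to another point.
\end{proposition}

Given one feature $h_k$ from each class, put
\[
\Gamma_{kj}:=\ip{h_k}{w_j},\qquad
\eta_k:=w_k-h_k,\qquad
\epsilon_k:=\tfrac12\|\eta_k\|^2=1-\Gamma_{kk},\qquad
Z_{kj}:=\Gamma_{kj}+\epsilon_k.
\]
The loss of $h_k$ is then $\log(1+e^{-\beta}R_k)$, where $R_k:=\sum_{j\neq k}e^{\beta Z_{kj}+b_j-b_k}$.
Along a cooling sequence, $R_k=O(1)$.

\begin{lemma}
\label{lem.collapse}
Consider a cooling sequence with any class sizes, and with biases either trained or frozen.
Every limit point of $W$ is a spherical code, the features of class $k$ equal a common vector $h_k$, and $\eta_k\to0$.
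\end{lemma}

\begin{proof}
Select one feature from each class.
Since the $R_k$ are bounded, $Z_{kj}+Z_{jk}\leq O(1/\beta)$ for $j\neq k$.
At a limit point, write $w_k=\rho_kx_k+s_k$ and $h_k=\rho_kx_k-s_k$ with $\|x_k\|=1$ and $\rho_k\geq0$.
Then $\rho_k^2+\|s_k\|^2=1$, and
\[
0\geq Z_{kj}+Z_{jk}
=2-\ip{w_k-w_j}{h_k-h_j}
=\|s_k\|^2+\|s_j\|^2+\|s_k-s_j\|^2+2\rho_k\rho_j\ip{x_k}{x_j}.
\]
If $\ip{x_k}{x_j}\geq0$, this forces $s_k=s_j=0$ and $\ip{x_k}{x_j}=0$.
Hence $\{x_k\}$ is a spherical code, and Proposition~\ref{prop.known} then gives $s_k=0$ for all $k$.

It follows that every feature $h$ of class $k$ satisfies $\ip{w_j-w_k}{h}<0$ for all $j\neq k$.
Also, $h$ is a critical point on the sphere of the convex function $\varphi(h):=\sum_{j\neq k}e^{\beta\ip{w_j-w_k}{h}+b_j}$, and so $\nabla\varphi(h)=-\nu h$ with $\nu>0$.
If $h'$ is another feature of this class, with multiplier $\nu'$, then
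\[
0\leq\ip{\nabla\varphi(h)-\nabla\varphi(h')}{h-h'}=-(\nu+\nu')(1-\ip{h}{h'}),
\]
whence $h=h'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.dual}]
By Lemma~\ref{lem.collapse}, we are at a local minimizer of
\[
F:=e^\beta\CE=\sum_k\pi_ke^\beta\log(1+e^{-\beta}R_k).
\]
Put $\tilde\pi_k:=\pi_k/(1+e^{-\beta}R_k)=\pi_k+O(e^{-\beta})$ and $P_{kj}:=\tilde\pi_ke^{\beta Z_{kj}+b_j-b_k}$.
Every admissible variation satisfies
\begin{equation}
\label{eq.variation}
0=\dot F=\sum_{k\neq j}P_{kj}(\beta\dot Z_{kj}+\dot b_j-\dot b_k).
\end{equation}
Take $\dot b=0$ and the tangent vectors $\dot w_k=\eta_k-\epsilon_kw_k$ and $\dot h_k=-\eta_k-\epsilon_kh_k$.
Expanding $\Gamma_{jk}=\ip{w_j-\eta_j}{h_k+\eta_k}$ shows that
\[
\dot\Gamma_{kj}=\Gamma_{kj}-\Gamma_{jk}-\ip{\eta_k}{\eta_j}-(\epsilon_k+\epsilon_j)\Gamma_{kj}
\]
for all $k$ and $j$.
For $j\neq k$, we deduce
\begin{align*}
\dot Z_{kj}=\dot\Gamma_{kj}-\dot\Gamma_{kk}
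&=Z_{kj}-Z_{jk}+(1+2\Gamma_{kk})\epsilon_k+\epsilon_j-\ip{\eta_k}{\eta_j}-(\epsilon_k+\epsilon_j)\Gamma_{kj}\\
&\geq Z_{kj}-Z_{jk}+\tfrac13(\epsilon_k+\epsilon_j),
\end{align*}
using $\Gamma_{kk}\to1$, $\Gamma_{kj}\leq o(1)$, and $\ip{\eta_k}{\eta_j}\leq2\epsilon_k+\epsilon_j/2$.
With $u_k:=\log\tilde\pi_k-2b_k$, we have $\log(P_{kj}/P_{jk})=\beta(Z_{kj}-Z_{jk})+u_k-u_j$.
Thus \eqref{eq.variation} gives
\begin{equation}
\label{eq.dual}
\sum_{k<j}(P_{kj}-P_{jk})\log\frac{P_{kj}}{P_{jk}}+\frac\beta3\sum_{k\neq j}P_{kj}(\epsilon_k+\epsilon_j)
\leq\sum_{k\neq j}P_{kj}(u_k-u_j),
\end{equation}
and every term on the left is nonnegative.

In the balanced model, the right-hand side is $O(e^{-\beta})$.
By Lemma~\ref{lem.collapse} and Proposition~\ref{prop.known}, $\max_{j\neq k}Z_{kj}\to0$ for each $k$, and so $\max_{j\neq k}P_{kj}\geq e^{-o(\beta)}$.
Hence $\epsilon_k\leq e^{-\beta+o(\beta)}$, which proves~(a).

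In the affine model, the right-hand side of \eqref{eq.dual} vanishes, as one sees from \eqref{eq.variation} by varying only the biases, with $\dot b=u$.
Then every $\epsilon_k$ is zero and $P$ is symmetric, so $u_k$ does not depend on $k$.
This proves~(b).
\end{proof}

Theorem~\ref{thm.dual} lets us trade the loss for the weighted pair energy
\[
E(X):=\sum_{i\neq j}c_ic_je^{\beta\ip{x_i}{x_j}},\qquad c_i:=\sqrt{\pi_i}.
\]
Call a sequence of configurations $X\in(S^{d-1})^n$ \textbf{stable} if $E(X)=O(1)$ and
\[
\dot E=O(e^{-\beta/4}),\qquad \ddot E\geq-O(e^{-\beta/4})
\]
for every sequence of smooth curves $X(t)$ in $(S^{d-1})^n$ with $X(0)=X$ and with $\dot X,\ddot X$ bounded.
Dots always denote derivatives at $t=0$.

\begin{lemma}
\label{lem.stable}
Along a cooling sequence in either model, $W$ is stable and $e^\beta\CE=E(W)+o(1)$.
Moreover, $e^\beta\min\CE\leq\min E$.
\end{lemma}

\begin{proof}
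Given a curve $W(t)$ as above, hold $b$ fixed and let $h_k(t)$ be the normalization of $w_k(t)-\eta_k$.
By Theorem~\ref{thm.dual}, the function $Z_{kj}(t)-\ip{w_k(t)}{w_j(t)}$ and its first two derivatives are $O(e^{-\beta/3})$ at $t=0$, and $\pi_ke^{b_j-b_k}=c_kc_j+O(e^{-\beta})$.
Also, for bounded $R$, the function $e^\beta\log(1+e^{-\beta}R)-R$ and its first two derivatives are $O(e^{-\beta})$.
Consequently, $F-E$ and its first two derivatives along the curve are $O(\beta^3e^{-\beta/3})$ at $t=0$.
Since $\dot F=0$ and $\ddot F\geq0$, the first two claims follow.
For the last, take $H=W=X$ and $b_k=\frac12\log(n\pi_k)$, and use $\log(1+x)\leq x$.
\end{proof}

\section{Most softmax codes are unstable}
\label{sec.local}

We now state our main result.

\begin{theorem}
\label{thm.local}
Consider a cooling sequence in the balanced model or the affine model.
For all $j\neq k$,
\[
\operatorname{dist}\big(\ip{w_j}{w_k},\{0,-1\}\big)=O\big(\tau\log(1/\tau)\big).
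\]
In particular, every limit point of $(W,H)$ is self dual, and its weights are $n$ distinct vertices of a regular orthoplex inscribed in $S^{d-1}$.
\end{theorem}

The proof takes three lemmas, all about a stable sequence $X$.
Write
\[
G_{ij}:=\ip{x_i}{x_j},\qquad A_{ij}:=c_ic_je^{\beta G_{ij}}\quad(i\neq j),\qquad A_{ii}:=0.
\]
Since $E(X)$ is bounded, we may pass to a subsequence along which $X$ and $A$ converge.
Limits are marked with a bar.

\begin{definition}\
\begin{itemize}
\item[(a)] A pair of distinct indices $i,j$ is \textbf{tight} if $\bar A_{ij}>0$, and \textbf{slack} otherwise.
\item[(b)] An index is \textbf{bound} if it belongs to a tight pair, and \textbf{free} otherwise.
\item[(c)] The \textbf{batches} are the connected components of the graph of slack pairs on the set $C$ of bound indices.
\end{itemize}
\end{definition}

Thus $G_{ij}=O(1/\beta)$ for tight pairs, and $\beta G_{ij}\to-\infty$ for slack pairs.
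Indices from different batches form a tight pair, and $C$ is nonempty by Proposition~\ref{prop.known}.
The first-order part of stability gives
\begin{equation}
\label{eq.force}
\sum_kA_{ik}x_k=\lambda_ix_i+O(e^{-\beta/4}),\qquad \lambda_i:=\sum_kA_{ik}G_{ik}=O(1/\beta),
\end{equation}
where the last estimate holds because $se^s$ is bounded when $s$ is bounded above.

\begin{lemma}
\label{lem.free}
If $j$ is free and $i\neq j$, then $G_{ij}$ and $A_{ij}$ are both $O(\beta^{-1}\log\beta)$.
\end{lemma}

\begin{proof}
We have $G_{kj}<0$ for all $k\neq j$, so the inner product of \eqref{eq.force} with $x_j$ reads
\begin{equation}
\label{eq.free}
A_{ij}=\sum_{k\neq j}A_{ik}|G_{kj}|+\lambda_iG_{ij}+O(e^{-\beta/4}).
\end{equation}
If $i$ is bound, choose $k$ so that $i,k$ is tight.
Since $\beta|G_{kj}|\to\infty$, this term alone gives $A_{ij}\geq1/\beta$.
If $i$ is free, then $\lambda_iG_{ij}>0$, and any bound $k$ has $A_{ik}\geq1/\beta$ by the previous case, so $A_{ij}\geq1/\beta^2$.
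In both cases, $|G_{ij}|=O(\beta^{-1}\log\beta)$.
Substituting this into \eqref{eq.free} bounds $A_{ij}$ from above.
\end{proof}

For $i\in C$, put $\psi_i:=\sum_{j\in C}A_{ij}$, and note that $\bar\psi_i>0$.

\begin{lemma}
\label{lem.batch}
Every batch $S$ has the following properties.
\begin{itemize}
\item[(a)] For each $j\in C$, the ratio $\bar A_{ij}/\bar\psi_i$ is the same for all $i\in S$. All pairs within $S$ are slack, and $S\neq C$.
\item[(b)] $\|\sum_{i\in S}\psi_ix_i\|^2=O(1/\beta)$.
\item[(c)] $\|u\|^2\leq o(\beta)\,\|\sum_{i\in S}u_ix_i\|^2$, uniformly over $u\in\R^S$ with $\sum_iu_i=0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq.force} and Lemma~\ref{lem.free}, the principal submatrices indexed by $C$ satisfy $A_CG_C=O(1/\beta)$, and so $G_C\psi=O(1/\beta)$.
We apply the standard ground-state substitution.
For $f\in\R^C$, the identity $2f_if_j=f_i^2+f_j^2-(f_i-f_j)^2$ gives
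\begin{align}
\Big\|\sum_{i\in C}f_i\psi_ix_i\Big\|^2
&=\sum_{i}f_i^2\psi_i(G_C\psi)_i-\sum_{i<j}\psi_i\psi_jG_{ij}(f_i-f_j)^2\notag\\
&=\sum_{\substack{i<j\\ \text{slack}}}\psi_i\psi_j|G_{ij}|(f_i-f_j)^2+O(\|f\|^2/\beta).
\label{eq.ground}
\end{align}
Fix $j\in C$ and take $f_i=A_{ij}/\psi_i$.
The left-hand side is $(A_CG_CA_C)_{jj}=O(1/\beta)$, so $f_i-f_{i'}\to0$ for each slack pair $i,i'$ in $C$.
Hence $\bar f$ is constant on $S$.
If $j\in S$, this constant is $\bar f_j=0$.
Thus no pair in $S$ is tight, and the tight partners of $j$ lie outside $S$.
This proves~(a).

For~(b), take $f$ in \eqref{eq.ground} to be the indicator of $S$.
For~(c), take $f_i=u_i/\psi_i$ on $S$ and $f_i=0$ elsewhere.
Since $u$ sums to zero, $\max_{i,j\in S}|f_i-f_j|\geq\max_i|f_i|$, and the claim follows because $\beta|G_{ij}|\to\infty$ for all pairs in $S$.
\end{proof}

So far, we have only used first derivatives.
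The second derivative enters in the next lemma, whose proof closes the section.

\begin{lemma}
\label{lem.two}
Every batch consists of two indices $i,j$, and $G_{ij}=-1+O(1/\beta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm.local}]
If the estimate fails, pass to a subsequence along which the distance divided by $\beta^{-1}\log\beta$ tends to infinity.
By Lemma~\ref{lem.stable}, the preceding lemmas apply to $X=W$ along a further subsequence.
A pair with a free index has inner product $O(\beta^{-1}\log\beta)$ by Lemma~\ref{lem.free}.
A pair from different batches has inner product $O(1/\beta)$.
A pair from the same batch has inner product $-1+O(1/\beta)$ by Lemma~\ref{lem.two}.
This is a contradiction.
Finally, unit vectors with pairwise inner products in $\{0,-1\}$ are distinct vertices of an orthoplex, and self duality comes from Theorem~\ref{thm.dual}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.two}]
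Lemma~\ref{lem.batch}(b) rules out singletons.
For $S=\{i,j\}$, it says that $(\psi_i-\psi_j)^2+2\psi_i\psi_j(1+G_{ij})=O(1/\beta)$, as required.
Suppose then that some batch has $|S|\geq3$.
We will change the shape of this batch, adjust the other points slightly, and contradict stability.

\medskip\noindent
\textbf{Step 1: Coordinates.}
By Lemma~\ref{lem.batch}(c), the points $\{x_i\}_{i\in S}$ are affinely independent.
Write their affine hull as $v+V$, where $V$ is a subspace and $v\perp V$, and write $v=\sum_{i\in S}a_ix_i$ with $\sum_ia_i=1$.
Let $\hat a_i:=\psi_i/\sum_{k\in S}\psi_k$.
By Pythagoras and Lemma~\ref{lem.batch}(b),
\[
\|v\|^2+\Big\|\sum_{i\in S}(\hat a_i-a_i)x_i\Big\|^2=O(1/\beta).
\]
Lemma~\ref{lem.batch}(c) now gives $a-\hat a\to0$.
Hence $\bar a_i>0$, and by Lemma~\ref{lem.batch}(a), there are $\nu_j>0$ with
\begin{equation}
\label{eq.rankone}
\bar A_{ij}=\bar a_i\nu_j\qquad(i\in S,\ j\in C\setminus S).
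\end{equation}
Put $\rho:=(1-\|v\|^2)^{1/2}$ and $y_i:=a_i(x_i-v)/\rho$.
The $y_i$ span $V$, they have norms $a_i$, and their only linear relation up to scale is $\sum_iy_i=0$.
For distinct $i,j\in S$, let
\[
\mu_{ij}:=-\ip{y_i}{y_j}=a_ia_j(\|v\|^2-G_{ij})/\rho^2.
\]
Then $\beta\mu_{ij}\to\infty$, $\sum_{j\neq i}\mu_{ij}=a_i^2$, and
\[
\Big\|\sum_if_iy_i\Big\|^2=\sum_{i<j}\mu_{ij}(f_i-f_j)^2\qquad(f\in\R^S).
\]
The nonzero eigenvalues of the Gram matrix of the $y_i$ are therefore at least $\min\mu_{ij}$, and so
\begin{equation}
\label{eq.gap}
\|z\|^2\leq o(\beta)\sum_{i\in S}\ip{y_i}{z}^2\qquad\text{uniformly over }z\in V.
\end{equation}

\medskip\noindent
\textbf{Step 2: Moving the batch.}
Label two members of $S$ as $1$ and $2$ so that $\bar\mu_{12}>0$ and $\bar a_1\geq\bar a_2$, and put $\kappa:=(\bar a_2^{-2}-\bar a_1^{-2})/2\geq0$.
If $\kappa>0$, then $\bar\mu_{12}\leq\bar a_2^2<\bar a_1^2$, so there is a third member, labeled $3$, with $\bar\mu_{13}>0$.
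If $\kappa=0$, give the label $3$ to any third member.
Define
\[
\mu_{12}(t):=\mu_{12}+2t+(\bar a_1^{-2}+\kappa)t^2,\qquad
\mu_{13}(t):=\mu_{13}-\kappa t^2,\qquad
\mu_{23}(t):=\mu_{23}+\kappa t^2,
\]
and keep the other $\mu_{ij}$ constant.
In the form $q_t(f):=\sum_{i<j}\mu_{ij}(t)(f_i-f_j)^2$, the coefficients of $t$ and $t^2$ are $O(q_0(f))$.
(When $\kappa>0$, this uses $(f_2-f_3)^2\leq2(f_1-f_2)^2+2(f_1-f_3)^2$.)
Hence there are symmetric operators $T_1,T_2$ on $V$ of norm $O(1)$ such that, for small $t$,
\[
q_t(f)=\Big\|T(t)\sum_if_iy_i\Big\|^2,\qquad T(t):=(I+tT_1+t^2T_2)^{1/2}.
\]
For $i\in S$, set
\[
r_i(t):=\|T(t)y_i\|=\Big(\sum_{j\neq i}\mu_{ij}(t)\Big)^{1/2},\qquad
x_i(t):=v+\rho\,\frac{T(t)y_i}{r_i(t)},\qquad
a_i(t):=\frac{r_i(t)}{\sum_{k\in S}r_k(t)}.
\]
Then $x_i(t)$ is a unit vector, $x_i(0)=x_i$, and $a(0)=a$.
As $\beta\to\infty$, the function $r_i(t)$ converges in $C^2$ near $0$ to $\bar a_i+t/\bar a_i$ for $i\in\{1,2\}$, and to $\bar a_i$ otherwise.
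It follows that the limiting curve $\bar a(t)$ stays on a straight line.
Its velocity at $0$ is nonzero, because $\bar a_3(t)$ has negative derivative.

\medskip\noindent
\textbf{Step 3: Moving the other points.}
For $i\in S$ and $j\notin S$, we aim for the inner product
\[
g_{ij}(t):=G_{ij}+\frac1\beta\Big(\log\frac{a_i(t)}{a_i}-\sigma_j(t)\Big),
\quad\text{where}\quad
\sigma_j(t):=\sum_{k\in S}a_k(t)\log\frac{a_k(t)}{a_k}+\beta\sum_{k\in S}(a_k(t)-a_k)G_{kj}.
\]
The choice of $\sigma_j$ ensures $\sum_ia_i(t)g_{ij}(t)=\ip{v}{x_j}$.
Therefore the right-hand sides of the equations
\[
\ip{y_i}{z_j(t)}=r_i(t)\big(g_{ij}(t)-\ip{v}{x_j}\big)/\rho\qquad(i\in S)
\]
sum to zero, and there is a unique solution $z_j(t)\in V$.
At $t=0$, it is the projection of $x_j$ onto $V$.
The vector
\[
\tilde x_j(t):=x_j-z_j(0)+T(t)^{-1}z_j(t)
\]
thus satisfies $\tilde x_j(0)=x_j$ and $\ip{x_i(t)}{\tilde x_j(t)}=g_{ij}(t)$.
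Let $x_j(t)$ be its normalization.

If $j$ is bound, then $G_{ij}=O(1/\beta)$ for all $i\in S$, so \eqref{eq.gap} shows that $z_j(0)$, $\dot z_j$, and $\ddot z_j$ are $o(\beta^{-1/2})$.
If $j$ is free, they are $o(\beta^{-1/2}\log\beta)$ by Lemma~\ref{lem.free}.
In particular, $\dot X$ and $\ddot X$ are bounded.
Moreover, for $j,k\notin S$, possibly equal, the first two derivatives of $\beta\ip{\tilde x_j(t)}{\tilde x_k(t)}$ are $O(\log^2\beta)$, and they are $o(1)$ when both indices are bound.

\medskip\noindent
\textbf{Step 4: The energy along the curve.}
We have
\[
\dot E=\sum_{i\neq j}A_{ij}\,\beta\dot G_{ij},\qquad
\ddot E=\sum_{i\neq j}A_{ij}\big((\beta\dot G_{ij})^2+\beta\ddot G_{ij}\big).
\]
The normalizing factors in Step~3 equal $1$ at $t=0$ and have derivatives $O(\beta^{-1}\log^2\beta)$.
They alter $\beta\dot G_{ij}$ and $\beta\ddot G_{ij}$ by $o(1+\beta|G_{ij}|)$.
Since $A_{ij}(1+\beta|G_{ij}|)^2=O(1)$, this does not affect the following accounting.
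\begin{itemize}
\item
Pairs with a free index contribute $o(1)$ to both sums, since $A_{ij}=O(\beta^{-1}\log\beta)$ while $\beta\dot G_{ij}$ and $\beta\ddot G_{ij}$ are $O(\log^2\beta)$.
\item
Pairs within $C\setminus S$ contribute $o(1)$ to both sums by Step~3.
\item
Pairs within $S$ have $G_{ij}(t)=\|v\|^2-\rho^2\mu_{ij}(t)/(r_i(t)r_j(t))$ and $A_{ij}=O(e^{-\beta\mu_{ij}})$.
If $\bar\mu_{ij}>0$, the contribution is exponentially small.
Otherwise $\dot\mu_{ij}=0$ and $\ddot\mu_{ij}\geq0$, so $\dot G_{ij}=O(\mu_{ij})$ and $\ddot G_{ij}\leq O(\mu_{ij})$.
Since $\beta\mu_{ij}\to\infty$, these pairs contribute $o(1)$ to $\dot E$ and at most $o(1)$ to $\ddot E$.
\item
Before normalization, the pairs between $S$ and $C\setminus S$ have total energy
\[
2\sum_{j\in C\setminus S}e^{-\sigma_j(t)}\sum_{i\in S}A_{ij}\frac{a_i(t)}{a_i}.
\]
By \eqref{eq.rankone}, $\beta G_{ij}\to\log(\bar a_i/c_i)+\log(\nu_j/c_j)$.
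This energy therefore converges in $C^2$ near $0$ to $2(\sum_j\nu_j)e^{-\sigma(t)}$, where
\[
\sigma(t):=D(\bar a(t))-D(\bar a(0)),\qquad D(a):=\sum_{i\in S}a_i\log\frac{a_i}{c_i}.
\]
\end{itemize}
Since $\sum_j\nu_j>0$, stability forces $\dot\sigma=0$ and $\ddot\sigma\leq0$.
But $\bar a(t)$ moves along a line with nonzero velocity $\xi$, so its acceleration is a multiple of $\xi$.
Then $\dot\sigma=\ip{\nabla D}{\xi}=0$ implies $\ddot\sigma=\sum_i\xi_i^2/\bar a_i>0$, a contradiction.
\end{proof}

\section{The smallest classes come in pairs}
\label{sec.global}

Theorem~\ref{thm.local} leaves open how many antipodal pairs there are and which classes occupy them.
We now address both questions for global minimizers.

\begin{theorem}
\label{thm.global}
Order the classes so that $\pi_1\leq\cdots\leq\pi_n$.
In either model, the following hold as $\tau\to0$.
\begin{itemize}
\item[(a)] Every limit point of globally optimal weights is congruent to $X_0$.
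\item[(b)] Up to permuting classes of equal size, the antipodal points belong to classes $1,\ldots,2l$, and if $l\geq3$, then class $p$ is opposite class $2l+1-p$.
\item[(c)] With $\gamma_p:=(\pi_p\pi_{2l+1-p})^{1/4}$,
\[
\min\CE=\Big(4\sum_{\substack{p,q\in[l]\\p\neq q}}\gamma_p\gamma_q+o(1)\Big)e^{-1/\tau}.
\]
\end{itemize}
\end{theorem}

For equal classes, the constant in~(c) is $4l(l-1)/n$.
The low-entropy code has $4d(l-1)$ ordered orthogonal pairs, so its loss is asymptotically $d/l$ times the optimum.

We prove matching upper and lower bounds.
Define the \textbf{weight} of a pair of classes $\{i,j\}$ to be $\sqrt{c_ic_j}=(\pi_i\pi_j)^{1/4}$.
For a family $\mathcal{M}$ of $l$ disjoint pairs with weights $\gamma_1,\ldots,\gamma_l$, put $\Phi(\mathcal{M}):=4\sum_{p\neq q}\gamma_p\gamma_q$.
The upper bound uses the vanishing displacement of~\cite{BHS,Zlatanov}, with an extra term to account for class sizes.

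\begin{lemma}
\label{lem.upper}
For every such family $\mathcal{M}$, we have $\min E\leq\Phi(\mathcal{M})+o(1)$.
\end{lemma}

\begin{proof}
Assign the classes to the points of $X_0$, with the $p$th pair $\{i_p,j_p\}$ at $e_p$ and $-e_p$, respectively.
Translate every point by
\[
\frac1\beta\sum_{p\leq l}\log\Big(\frac{\gamma_p}{c_{i_p}}\Big)e_p-\beta^{-2/3}\sum_{p>l}e_p,
\]
and normalize.
Since $\log(\gamma_p/c_{j_p})=-\log(\gamma_p/c_{i_p})$, classes $i$ and $j$ from different pairs $p$ and $q$ satisfy $\beta G_{ij}\to\log(\gamma_p/c_i)+\log(\gamma_q/c_j)$, and so $A_{ij}\to\gamma_p\gamma_q$.
For all other $i\neq j$, we have $\beta G_{ij}\to-\infty$.
\end{proof}

For the lower bound, we place the kernel of a Gram matrix in a weighted form of Lewis's position~\cite{Lewis}.
Isotropic positions of such kernels were used earlier for line packings by Bukh and Cox~\cite{BC} and Glazyrin~\cite{Glazyrin}.

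\begin{lemma}
\label{lem.lower}
Let $L\geq l\geq2$ and $0<\gamma_1\leq\cdots\leq\gamma_L$.
If $M\in\R^{L\times L}$ is positive semidefinite with rank at most $L-l$, then
\[
\sum_{\substack{p,q\in[L]\\p\neq q}}\gamma_p\gamma_qe^{M_{pq}}\geq\sum_{\substack{p,q\in[l]\\p\neq q}}\gamma_p\gamma_q,
\]
and the inequality is strict when $L>l$.
\end{lemma}

\begin{proof}
Replacing $\gamma_p$ by $\gamma_l$ for $p>l$ can only lower the left-hand side, so assume $\gamma_p\leq\gamma_l$ for all $p$.
Since $\dim\ker M\geq l$, there are vectors $g_1,\ldots,g_L$ spanning $\R^l$ with $\sum_qM_{pq}g_q=0$ for all $p$.
The matrices $Q\in\R^{l\times l}$ with $\sum_p\|Qg_p\|/\gamma_p\leq l$ form a compact set.
Take one of largest determinant, and replace each $g_p$ by $Qg_p$.
Write $g_p=\gamma_p\theta_pu_p$ with $\theta_p\geq0$ and $\|u_p\|=1$.
The constraint is active, and the Lagrange condition at $Q=I$ gives
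\[
\sum_p\theta_p=l,\qquad\sum_p\theta_pu_pu_p^\top=I.
\]
Hence $\Pi_{pq}:=\sqrt{\theta_p\theta_q}\,\ip{u_p}{u_q}$ defines an orthogonal projection with diagonal $\theta$.
From $I-\Pi\succeq0$, we get $\theta_p\leq1$ and, for $p\neq q$,
\[
-\Pi_{pq}\leq\sqrt{(1-\theta_p)(1-\theta_q)}\leq1-\sqrt{\theta_p\theta_q}.
\]
The numbers $Y_{pq}:=\theta_p\theta_q(1-\ip{u_p}{u_q})$ therefore satisfy $Y_{pp}=0$ and $0\leq Y_{pq}\leq\sqrt{\theta_p\theta_q}\leq1$.
In addition,
\[
\sum_{p,q}\gamma_p\gamma_qY_{pq}M_{pq}
=\sum_{p,q}\big(\|g_p\|\|g_q\|-\ip{g_p}{g_q}\big)M_{pq}
=\sum_{p,q}\|g_p\|\|g_q\|M_{pq}\geq0.
\]
Using $e^{M_{pq}}\geq Y_{pq}e^{M_{pq}}\geq Y_{pq}(1+M_{pq})$ and then $\Pi\preceq I$, we obtain
\[
\sum_{p\neq q}\gamma_p\gamma_qe^{M_{pq}}
\geq\sum_{p,q}\gamma_p\gamma_qY_{pq}
\geq\Big(\sum_p\gamma_p\theta_p\Big)^2-\sum_p\gamma_p^2\theta_p
\geq\sum_p\theta_p(2s\gamma_p-\gamma_p^2)-s^2,
\]
where $s:=\gamma_1+\cdots+\gamma_l$.
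The function $2sx-x^2$ increases on $[0,s]$, and the $\theta_p\in[0,1]$ sum to $l$.
The last expression is thus at least $\sum_{p\leq l}(2s\gamma_p-\gamma_p^2)-s^2=s^2-\sum_{p\leq l}\gamma_p^2$, as claimed.
If $L>l$, then some $\theta_p<1$, so $Y_{pq}<1$ for all $q$, and the first inequality is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.global}]
Take any sequence of global minimizers with $\tau\to0$, and apply Section~\ref{sec.local} to $X=W$ along a subsequence.
Let $\{i_p,j_p\}$ for $p\in[L]$ be the batches, ordered so that their weights satisfy $\gamma'_1\leq\cdots\leq\gamma'_L$, and put $v_p:=(x_{i_p}+x_{j_p})/2$.
By Lemma~\ref{lem.two}, $\|v_p\|^2=O(1/\beta)$.

The vectors $(x_{i_p}-x_{j_p})/2$ together with the free points tend to an orthonormal system of size $n-L$.
In particular, $L\geq l$.
Each $v_p$ has inner product $O(\beta^{-1}\log\beta)$ with each of these vectors.
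It therefore lies within $O(\beta^{-1}\log\beta)$ of their orthogonal complement, which has dimension $L-l$.
Along a further subsequence, $\beta\ip{v_p}{v_q}\to M_{pq}$, where $M$ is positive semidefinite with rank at most $L-l$.
Applying the AM--GM inequality to the four terms between each ordered pair of batches gives
\[
E(X)\geq4\sum_{p\neq q}\gamma'_p\gamma'_qe^{\beta\ip{v_p}{v_q}}\longrightarrow4\sum_{p\neq q}\gamma'_p\gamma'_qe^{M_{pq}}.
\]
By Lemma~\ref{lem.lower}, this limit is at least $\Phi(\mathcal{M})$, where $\mathcal{M}$ consists of the first $l$ batches, and it is larger if $L>l$.
On the other hand, Lemmas~\ref{lem.stable} and~\ref{lem.upper} give $E(X)\leq\min\Phi+o(1)$.
We conclude that $L=l$, that $\mathcal{M}$ minimizes $\Phi$, and that $e^\beta\min\CE\to\min\Phi$.
This proves~(a).

It remains to minimize $\Phi$.
Since $\Phi$ is strictly increasing in each weight, the paired classes are $1,\ldots,2l$, up to ties.
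Exchanging partners between two pairs preserves the product of their weights.
So $\Phi$ does not depend on the pairing when $l=2$, and when $l\geq3$, such an exchange lowers $\Phi$ exactly when it lowers the sum of the two weights.
If an optimal family with $l\geq3$ contains distinct pairs $\{1,i\}$ and $\{j,2l\}$, then passing to $\{1,2l\}$ and $\{i,j\}$ lowers that sum by
\[
(\pi_j^{1/4}-\pi_1^{1/4})(\pi_{2l}^{1/4}-\pi_i^{1/4})\geq0.
\]
One factor must vanish, so the exchange amounts to swapping two classes of equal size.
We may thus assume that $1$ is paired with $2l$, and then repeat the argument with the remaining classes.
This proves~(b) and~(c).
\end{proof}

\section{Losing a dimension without biases}
\label{sec.nobias}

By Theorem~\ref{thm.global}, class sizes have no effect on the limiting figure when biases are trained.
When biases are frozen, class sizes can even change its dimension.

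\begin{theorem}
\label{thm.nobias}
Suppose $d+8\leq n\leq2d-2$, and freeze $b=0$.
Let $2l-1$ small classes have one example each, and let the other classes have $m$ examples each.
If $m$ is large enough in terms of $n$, then no limit point of globally optimal weights as $\tau\to0$ spans $\R^d$.
\end{theorem}

By Lemma~\ref{lem.collapse}, we may work with one feature per class.
Put $\mathcal{E}:=\sum_{k\neq j}m_ke^{\beta Z_{kj}}$.
Then $Ne^\beta\CE\leq\mathcal{E}$, and the two sides differ by $o(1)$ along a cooling sequence.

\begin{lemma}
\label{lem.span}
In this setting, if the weights of a cooling sequence converge to a configuration that spans $\R^d$, then $\mathcal{E}\geq4(l-1)\sqrt m-o(1)$.
\end{lemma}

\begin{proof}
We have $\Gamma_{ij}\leq Z_{ij}\leq O(1/\beta)$ for $i\neq j$.
By Lemma~\ref{lem.collapse}, $\Gamma$ tends to the Gram matrix $\bar\Gamma$ of a spherical code, which has nullity $l$ by assumption.
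By the Perron--Frobenius theorem, each irreducible diagonal block of $\bar\Gamma$ is either nonsingular or has its kernel spanned by a positive vector.
So there are exactly $l$ singular blocks $S_1,\ldots,S_l$, and $\ker\bar\Gamma$ is spanned by probability vectors $a^1,\ldots,a^l$ with these supports.
The triangle inequality gives $a^p_i\leq1/2$.

Choose $i_p\in S_p$ for each $p$, and let $B$ consist of the other $d$ indices, so that $\bar\Gamma_B$ is positive definite.
Fix $p\neq q$.
The weights indexed by $B$ converge to a basis, so there is $u\to a^q$ that agrees with $a^q$ off $B$ and satisfies $\Gamma u=0$.
Using the features instead, there is $u'\to a^p$ with $\Gamma^\top u'=0$.

The negative part $u^-$ of $u$ is supported in $B$, and
\[
(u^-)^\top\Gamma u^-=(u^-)^\top\Gamma u^+\leq O(\|u^-\|/\beta).
\]
Hence $u^-=O(1/\beta)$.
Now suppose $u_i=O(1/\beta)$ for some $i$.
Every term of $\sum_j\Gamma_{ij}u_j=0$ is then at most $O(1/\beta)$, so every term is $O(1/\beta)$ in absolute value, and $u_j=O(1/\beta)$ whenever $\bar\Gamma_{ij}\neq0$.
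Starting from $u_{i_p}=0$, we find that $u=O(1/\beta)$ on all of $S_p$.
Consequently,
\[
\sum_{i\in S_p,\,j\notin S_p}u'_i\Gamma_{ij}u_j
=-\sum_{i,j\in S_p}u'_i\Gamma_{ij}u_j
=\sum_{i\notin S_p,\,j\in S_p}u'_i\Gamma_{ij}u_j
=o(1/\beta).
\]
On the left, each term with $j\notin S_q$ is at most $o(1/\beta)$, because $\Gamma_{ij}$ and $u_j$ both tend to zero, with $\Gamma_{ij}\leq O(1/\beta)$ and $u_j\geq-O(1/\beta)$.
It follows that $\sum_{i\in S_p,j\in S_q}u'_iu_j\beta Z_{ij}\geq-o(1)$.
We apply AM--GM with weights proportional to $u'_iu_j$, which tend to $a_i^pa_j^q\leq1/4$, and obtain
\[
\sum_{i\in S_p,\,j\in S_q}m_ie^{\beta Z_{ij}}\geq4\prod_{i\in S_p}m_i^{a^p_i}-o(1).
\]
Some $S_p$ contains at most one small class, and for this $p$ the product is at least $\sqrt m$.
Summing over $q\neq p$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.nobias}]
Since $l\geq8$, Lemma~\ref{lem.span} shows that it suffices to find competitors with $\limsup\mathcal{E}<28\sqrt m$.
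Let $x_1,\ldots,x_n$ enumerate
\[
\{\pm e_1,\ldots,\pm e_{l+1},\,e_{l+2},\ldots,e_{d-1}\},
\]
with the large classes at $e_1,e_2,e_3$ and at the unpaired points.
This leaves exactly $2l-1$ points for the small classes.
Fix $K\geq1$.
Put $t_k:=-1/K$ for the six points $\pm e_1,\pm e_2,\pm e_3$, put $t_k:=K^2$ for the other paired points, and put $t_k:=0$ for the rest.
Let $h_k$ and $w_k$ be the normalizations of
\[
\tilde h_k:=x_k+\beta^{-1/2}t_ke_d-\beta^{-2/3}\sum_{p=l+2}^{d-1}e_p
\qquad\text{and}\qquad
\tilde h_k-\frac{\log m}{2\beta}(e_1+e_2+e_3),
\]
respectively.
Then $\epsilon_k=O(\beta^{-2})$.
If $x_k$ and $x_j$ belong to different antipodal pairs, then
\[
\beta Z_{kj}\to t_kt_j-\tfrac12\ip{x_k}{e_1+e_2+e_3}\log m,
\]
and for all other $k\neq j$, we have $\beta Z_{kj}\to-\infty$.
Therefore
\[
\limsup\mathcal{E}\leq6\sqrt m\,\big(4e^{1/K^2}+ne^{-K}\big)+n^2e^{K^4}.
\]
Choose $K$ so that the first term is at most $25\sqrt m$.
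The second is less than $3\sqrt m$ for all large $m$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

We have shown that in the balanced and affine models, the only softmax codes that cooling sequences can approach are subsets of an orthoplex, and that global minimizers approach $X_0$ with the smallest classes in pairs.
Some questions are left unanswered.
Can a cooling sequence in these models converge to a subset of the orthoplex other than $X_0$?
Theorem~\ref{thm.local} excludes this only for $n\geq2d-1$.
Does the conclusion of Theorem~\ref{thm.local} persist for unequal classes with frozen biases, and how many dimensions can be lost there?
When $n=d+2$, the three pairings of the four smallest classes tie at leading order, and we do not know which one wins.
Lastly, our arguments pass to subsequences, so they give no explicit temperature below which a given softmax code becomes unstable.

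\end{document}
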